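# A short proof that accumulation order characterizes mind change complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Luo and Schulte that a language class can be identified with mind change bound $\alpha$, given any finite data, iff the languages consistent with those data have accumulation order at most $\alpha$. The idea is to count mind changes by the accumulation order of the learner's *current conjecture*. For a learner that keeps each conjecture until another language has the uniquely highest order, this ordinal drops at every mind change. For every successful learner, the order of a consistent conjecture is a lower bound on the counter. The existence of strongly mind change optimal learners follows in a few more lines.

*Keywords:* Inductive inference; Mind change complexity; Accumulation order

## 1. Introduction

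In Gold's paradigm [5], a learner may revise its conjecture finitely often before settling on the correct language. Ordinal mind change bounds [4,1] measure how much revision a problem demands. Apsitis [2] used Cantor's derived sets to obtain lower bounds for function learning. Luo and Schulte [6,7] proved that for language learners, not necessarily effective, accumulation order gives the exact bound [7, Theorem 3.1]. De Brecht [3, Section 4.2] later generalized their result within a theory of discontinuous functions between countably based $T_0$-spaces. Mourad [8, Section 6.3] proved an analogue of the upper bound for multivalued functions by transfinite induction.

This paper has two aims: (1) to prove the theorem of Luo and Schulte directly from the definitions, for every language class, data sequence and ordinal; (2) to recover the strongly mind change optimal learner that their proof also provides.

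The simplification comes from the choice of counter. The proof in [7] uses the accumulation order of the *data*. This is a supremum that need not be attained, and it can drop when no new conjecture is available. Much of that proof goes into keeping the learner in step with it. We use the accumulation order of the *conjecture*. A conjecture is adopted only when all its remaining rivals have lower order, and any conjecture that replaces it is one of those rivals. So the counter drops at each mind change.

Section 2 fixes the learning model. Section 3 proves the theorem and compares the argument with earlier ones. Section 4 derives strong mind change optimality.

## 2. Preliminaries: identification with bounded mind changes

### 2.1. Standard concepts

The notation follows [7]. A **language** is a subset of $\mathbb{N}$, and $\mathcal{L}$ is an arbitrary collection of languages. SEQ is the set of finite sequences over $\mathbb{N}\cup\{\#\}$, and $\Lambda$ is the empty sequence. The **content** of a sequence is the set of numbers occurring in it. A **text for** $L$ is an infinite sequence $T$ over $\mathbb{N}\cup\{\#\}$ with content $L$, and $T[n]$ is its initial segment of length $n$.

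For sequences, $\sigma\subseteq\tau$ means that $\tau$ extends $\sigma$, and $\sigma\subset\tau$ that it does so properly. Deleting the last entry of $\tau\neq\Lambda$ gives $\tau^-$. The languages **consistent** with $\tau$ form the class
$$\mathcal{L}|\tau=\{L\in\mathcal{L}:\mathrm{content}(\tau)\subseteq L\}.$$

A **learner** is any function $\Psi:\mathrm{SEQ}\to\mathcal{L}\cup\{?\}$. It **changes its mind** at $\tau\ne\Lambda$ if $\Psi(\tau^-)\neq{?}$ and $\Psi(\tau)\neq\Psi(\tau^-)$.

**Definition 2.1.** Let $\Psi$ be a learner and $\sigma\in\mathrm{SEQ}$.

(1) $\Psi$ **identifies $\mathcal{L}$ given $\sigma$** if, whenever $T\supset\sigma$ is a text for some $L\in\mathcal{L}$, we have $\Psi(T[n])=L$ for all large $n$.

(2) A **mind change counter** for $\Psi$ is an ordinal-valued function $c$ on SEQ such that $c(\tau)\leqslant c(\tau^-)$ for all $\tau\neq\Lambda$, with strict inequality whenever $\Psi$ changes its mind at $\tau$.

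(3) $\Psi$ identifies $\mathcal{L}$ given $\sigma$ **with mind change bound $\alpha$** if (1) holds and $\Psi$ has a mind change counter $c$ with $c(\sigma)=\alpha$.

*Remark.* The usual requirement that counters never increase is implicit in [7, Definition 2.2], and the proof of the theorem there uses it. It cannot be dropped. Otherwise any learner could postpone its revisions to even stages and use $|\tau| \bmod 2$ as a counter.

### 2.2. Strong mind change optimality

Let $\mathrm{MC}(\sigma)$ be the least mind change bound with which some learner identifies $\mathcal{L}$ given $\sigma$, if there is one.

**Definition 2.2** (*[7]*)**.** A learner is **strongly mind change optimal** if it identifies $\mathcal{L}$ given $\Lambda$ and has $\mathrm{MC}$ as a mind change counter.

## 3. A short proof of the topological characterization

### 3.1. Derived sets and accumulation order

The classes $\mathcal{L}|\tau$ form a base for a topology on $\mathcal{L}$. We need only its notion of isolation. Say that $\tau$ **isolates** $L$ in $\mathcal{A}\subseteq\mathcal{L}$ if $\mathcal{A}\cap(\mathcal{L}|\tau)=\{L\}$. If some $\tau$ does so, $L$ is an **isolated point** of $\mathcal{A}$.

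**Definition 3.1** (*Cantor*)**.** Let $\mathcal{L}^{(0)}=\mathcal{L}$. Obtain $\mathcal{L}^{(\beta+1)}$ from $\mathcal{L}^{(\beta)}$ by removing its isolated points, and take intersections at limit ordinals. The **accumulation order** $\mathrm{acc}(L)$ is the ordinal $\beta$ for which $L$ is an isolated point of $\mathcal{L}^{(\beta)}$. If there is none, $\mathrm{acc}(L)=\infty$, which exceeds every ordinal.

Thus $L\in\mathcal{L}^{(\beta)}$ iff $\mathrm{acc}(L)\geqslant\beta$. The class $\mathcal{L}$ is **scattered** if no member has order $\infty$. For a data sequence $\tau$, put
$$\mathrm{acc}(\tau)=\sup\{\mathrm{acc}(L):L\in\mathcal{L}|\tau\},\qquad\text{where }\sup\emptyset=0.$$
As in [7], $L$ **uniquely tops** $\tau$ if $L\in\mathcal{L}|\tau$ and $\mathrm{acc}(K)<\mathrm{acc}(L)$ for every other $K\in\mathcal{L}|\tau$.

We use the following standard rewording of Definition 3.1 (cf. [8, Section 2.3]).

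**Lemma 3.1.** *Let $L\in\mathcal{L}$ and let $\beta$ be an ordinal. Then $\mathrm{acc}(L)\leqslant\beta$ iff there is a sequence $\tau$ such that $L\in\mathcal{L}|\tau$ and $\mathrm{acc}(K)<\beta$ for every other $K\in\mathcal{L}|\tau$.*

**Proof.** If $\mathrm{acc}(L)=\gamma\leqslant\beta$, take a $\tau$ that isolates $L$ in $\mathcal{L}^{(\gamma)}$. Conversely, if $\tau$ is as stated, then either $L\notin\mathcal{L}^{(\beta)}$ or $\tau$ isolates $L$ in $\mathcal{L}^{(\beta)}$. □

### 3.2. The order of the conjecture counts mind changes

**Theorem 3.1** (*Luo and Schulte*)**.** *For every language collection $\mathcal{L}$, sequence $\sigma\in\mathrm{SEQ}$ and ordinal $\alpha$:*
$$\text{some learner identifies }\mathcal{L}\text{ given }\sigma\text{ with mind change bound }\alpha\iff\mathrm{acc}(\sigma)\leqslant\alpha.$$

**Proof.** ($\Leftarrow$) Let $\Psi$ output ? except on sequences $\tau\supset\sigma$, where
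$$\Psi(\tau):=\begin{cases}L&\text{if $L$ uniquely tops $\tau$,}\\ \Psi(\tau^-)&\text{if no language does.}\end{cases}$$
Put $c(\tau):=\mathrm{acc}(\Psi(\tau))$, reading $\mathrm{acc}(?)$ as $\alpha$. Then $c(\sigma)=\alpha$.

*Identification.* Let $T\supset\sigma$ be a text for $L\in\mathcal{L}$. Since $\mathrm{acc}(L)\leqslant\alpha$, Lemma 3.1 applies with $\beta=\mathrm{acc}(L)$, so $L$ uniquely tops some $\rho$. For all large $n$ we have $L\in\mathcal{L}|T[n]\subseteq\mathcal{L}|\rho$. Hence $L$ uniquely tops $T[n]$, and $\Psi(T[n])=L$.

*Counter.* The value of $c$ can change at $\tau$ only if $\Psi$ adopts a new conjecture $K\in\mathcal{L}|\tau\subseteq\mathcal{L}|\sigma$. If $K$ replaces ?, then $c$ goes from $\alpha$ to $\mathrm{acc}(K)\leqslant\alpha$. If $K$ replaces a language $L$, then $L$ uniquely tops some initial segment of $\tau$. As $K$ is consistent with that segment, $\mathrm{acc}(K)<\mathrm{acc}(L)$.

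($\Rightarrow$) Let $\Psi$ identify $\mathcal{L}$ given $\sigma$, with a counter $c$ such that $c(\sigma)=\alpha$. If $\tau\supseteq\sigma$, then every $K\in\mathcal{L}|\tau$ is conjectured at some $\nu\supseteq\tau$ consistent with $K$, because $\tau$ extends to a text for $K$. We show by induction on the ordinal $c(\tau)$ that
$$\text{if }\tau\supseteq\sigma\text{ and }\Psi(\tau)=L\in\mathcal{L}|\tau,\text{ then }\mathrm{acc}(L)\leqslant c(\tau).\tag{$*$}$$
Take any other $K\in\mathcal{L}|\tau$, with $\nu$ as above. The learner changes its mind between $\tau$ and $\nu$, so $c(\nu)<c(\tau)$. By the induction hypothesis, $\mathrm{acc}(K)\leqslant c(\nu)<c(\tau)$. Lemma 3.1 now gives $(*)$.

Finally, every $L\in\mathcal{L}|\sigma$ is conjectured at some $\tau\supseteq\sigma$ consistent with $L$, so $\mathrm{acc}(L)\leqslant c(\tau)\leqslant\alpha$. □

**Corollary 3.1.** *$\mathcal{L}$ has a mind change bound given $\Lambda$ iff it is scattered. In that case $\mathrm{MC}(\tau)=\mathrm{acc}(\tau)$ for all $\tau$.*

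**Examples.**

(1) Let $\mathcal{L}$ consist of the languages $L_i=\{n:n\geqslant i\}$ for $i\in\mathbb{N}$. Then $\mathrm{acc}(L_i)=i$. Take $\sigma=\Lambda$ and $\alpha=\omega$. The learner of the theorem outputs ? until it sees a number. From then on it conjectures $L_m$ with counter $m$, where $m$ is the least number seen.

(2) The learner's second clause may keep a refuted conjecture. This cannot be avoided. Let $\mathcal{L}$ consist of $\{0\}$, $\{1\}$ and the languages $M_i=\{0,1\}\cup\{n:n\geqslant i+2\}$ for $i\in\mathbb{N}$. Then $M_i$ has order $i$, and both singletons have order $\omega$. Any learner with the optimal bound $\omega$ conjectures $\{0\}$ on some sequence $0^n$ with $n\geqslant1$. Since $\mathrm{acc}(0^n1)=\omega$, the theorem forbids its counter to drop at $0^n1$. So it still conjectures $\{0\}$ there. By symmetry, it conjectures $\{1\}$ on some $1^m0$ with $m\geqslant1$. In particular, no learner that depends only on the content of the data attains the bound.

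*Discussion.* For ($\Leftarrow$), the proof in [7] uses a four-clause learner that retracts to ? whenever $\mathrm{acc}(\tau)$ drops. Its counter is verified through two auxiliary claims, each proved by contradiction: that the learner never returns to a refuted conjecture it has abandoned, and that adopting a unique top language is never a mind change. The paragraph *Counter* replaces all of this. For ($\Rightarrow$), that proof selects consistent languages of orders exactly $\alpha+1$ and $\alpha$ and distinguishes two cases. Statement $(*)$ needs neither the selection nor the cases, and it covers non-scattered classes without further argument. In contrast to [3], no general theory of realizability is needed. In contrast to [8], the upper bound uses no transfinite induction.

Several ingredients are inherited. Conjecturing a unique top language, and the reason this converges, are due to Luo and Schulte [7, Lemma 3.1]. Forcing mind changes down the derived sets is the method of [2,7]. Learners that keep refuted conjectures are considered in the conference paper [6] (see [7, Section 4.1]). As we recall it, the proof in [6] assembles a learner with essentially the behavior of ours by transfinite recursion over subproblems. Ranks of hypotheses have served as counters for particular classes, such as linear subspaces [7] and ideals of rings [9]. The contribution here is to base both directions of the general theorem on the single quantity $\mathrm{acc}(\Psi(\tau))$, which removes both the recursion and the retractions.

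## 4. Strongly mind change optimal learners

The proof in [7] also yields one learner that is optimal after all data sequences at once. We obtain such a learner by suppressing some conjectures of the learner above.

**Proposition 4.1.** *Every scattered collection $\mathcal{L}$ has a strongly mind change optimal learner.*

**Proof.** Let $\Psi$ be the learner constructed in Theorem 3.1 for $\sigma=\Lambda$ and $\alpha=\mathrm{acc}(\Lambda)$. Put $\Psi^*(\tau):=\Psi(\tau)$ if this is a language of order $\mathrm{acc}(\tau)$, and $\Psi^*(\tau):={?}$ otherwise. On a text $T$ for $L\in\mathcal{L}$, we saw that $L$ uniquely tops $T[n]$ for all large $n$. So $\Psi^*$ converges to $L$.

The function $\mathrm{MC}(\tau)=\mathrm{acc}(\tau)$ never increases as $\tau$ grows. It remains to show that $\Psi^*$ does not change its mind while this function stays constant. Suppose $\Psi^*(\tau^-)=L$ and $\mathrm{acc}(\tau)=\mathrm{acc}(\tau^-)$, so that $\mathrm{acc}(\tau)=\mathrm{acc}(L)$. If $\Psi$ replaced $L$ by $K$ at $\tau$, then $K$ would uniquely top $\tau$, giving $\mathrm{acc}(\tau)=\mathrm{acc}(K)<\mathrm{acc}(L)$. Hence $\Psi(\tau)=L$, and so $\Psi^*(\tau)=L$. □

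## 5. Summary

The characterization of mind change complexity by accumulation order rests on two facts about the order of a conjecture. For every successful learner, the order of a consistent conjecture is at most the value of the counter. For the learner that keeps the most recent unique top language, the order of the conjecture is itself a counter. Withholding that learner's conjecture whenever its order differs from that of the data makes it strongly mind change optimal.
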